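\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax \let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem*{problem}{Problem Statement}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KP}{K_{\rm P}}
\newcommand{\qg}{q_{\rm g}}
\newcommand{\vQP}{v_{\rm QP}}
\newcommand{\muQP}{\mu_{\rm QP}}
\newcommand{\Rl}{\mathcal{R}_{\lambda}}

\title{\LARGE \bf Model-Free Safety-Critical Control Around a Convex Obstacle:\\ When Does the Robot Come to Rest?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-free safety-critical control tracks a safe velocity and summarizes the robot by one number, the ratio $\lambda$ of gain to inertia.
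This paper asks whether a large $\lambda$ makes the robot come to rest.
We consider fully actuated robots under a gravity-compensated D controller with scalar gain, and one smooth convex obstacle with the distance as control barrier function.
For the standard minimum-norm safe velocity in dimension three or more, each goal admits a $\lambda$ that brings all safe motions to rest if and only if the obstacle is a ball or a half-space.
For any other obstacle there are goals at which, however large $\lambda$ is, some robot has a stable limit cycle.
The same classification holds in the plane when the barrier rate is below half the proportional gain.
For bounded obstacles, we then construct a safe velocity that, above an explicit $\lambda$ and under an initial speed bound, yields exact safety and convergence to rest without any bound on the Coriolis forces.
In dimension three or more, if only two normals of the obstacle pass through the goal, its normal correction is the smallest possible.
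\end{abstract}

\section{INTRODUCTION}

A robot must avoid collisions, and it must also finish its motion.
Control barrier functions (CBFs)~\cite{Ames2017} address the first requirement, but they usually need a dynamical model.
Molnar, Cosner, Singletary, Ubellacker and Ames~\cite{Molnar2022}, building on~\cite{Singletary2021}, avoid the model by filtering a desired velocity through a kinematic CBF condition and tracking the result.
For a D controller, they prove safety up to a margin when the ratio $\lambda$ of gain to inertia exceeds the barrier rate $\alpha$.
The margin depends on the Coriolis forces, among other terms.

This transfer of safety has since been extended through simulation functions~\cite{Cohen2024}, predictive margins~\cite{Compton2024}, singular perturbations~\cite{DiGregorio2026} and composition of certificates~\cite{Ames2026}.
Less is known about the transfer of convergence.
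Gradient fields keep their limit behavior when applied as forces to any damped mechanical system~\cite{Koditschek1989}, but filtered velocities are rarely gradients.
For other fields, convergence has been obtained by adding feedforward terms to a known model~\cite{Sawant2025,Kvalheim2026}, and passivity by adding energy tanks~\cite{Kronander2016}.
Safety filters can also create limit cycles in the model they are designed for~\cite{Mestres2025}.
That does not happen in our setting, where the kinematic model has no cycles.

In this paper, we keep the D controller and ask what the number $\lambda$ guarantees by itself.
The controller applies the safe velocity to the robot as a force.
If this force does positive work at every point of a closed curve, then it can drive a robot around that curve forever, and a higher gain scales the drive as much as the damping.
The link between such curves and the lack of an integrating factor is classical in thermodynamics~\cite{Caratheodory1909} and in utility theory, where they are called Ville cycles~\cite{Hurwicz1979}.
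It also appears in the study of nonconservative forces~\cite{Yavari2025}.
We borrow this viewpoint.

We make two contributions, both for fully actuated, gravity-compensated robots and one smooth convex obstacle.
First, we classify the obstacles for which, at each goal, some $\lambda$ makes the safe velocity of~\cite{Molnar2022} bring all safe motions to rest.
In dimension $n\geq3$, and in the plane for small $\alpha$, these are exactly the balls and half-spaces, which are the shapes used in~\cite{Molnar2022}.
Second, we repair the safe velocity for every bounded obstacle.
Above an explicit $\lambda$, robots that start slowly enough stay safe with no margin and come to rest, whatever their Coriolis forces.
For $n\geq3$, under a condition on the goal, the normal correction in this repair is pointwise minimal.

Section~\ref{sec:prelim} recalls the controller.
Section~\ref{sec:traps} states and proves the classification.
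Section~\ref{sec:design} gives the new safe velocity and its guarantees.
Section~\ref{sec:app} applies it to two shapes, and Section~\ref{sec:concl} concludes.

\section{PRELIMINARIES}
\label{sec:prelim}

Throughout, $n\geq2$, $\|\cdot\|$ is the Euclidean norm, $[x]_+=\max\{x,0\}$, gradients are columns, and smooth means $C^\infty$.

\subsection{Safe Velocities}

\begin{assumption}\label{as:obstacle}
The obstacle $O\subsetneq\R^n$ is closed and convex, has nonempty interior, and has a smooth connected boundary.
The CBF $h$ is the signed distance from $O$, the safe set is $S=\{q:h(q)\geq0\}$, and the goal satisfies $h(\qg)>0$.
\end{assumption}

This assumption holds in the whole paper.
Let $\nu=\nabla h$ and fix $\alpha,\KP>0$.
A \emph{safe velocity} is a locally Lipschitz field $v:S\to\R^n$ with:
\begin{equation}
\nu^\top v\geq-\alpha h.
\label{eq:cbf}
\end{equation}
The desired velocity is $-\nabla U$, where $U=\KP\|q-\qg\|^2/2$.
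We split $\nabla U=p\nu+\tau$ with $p=\nu^\top\nabla U$.
The quadratic program (QP) in~\cite[Example~1]{Molnar2022} projects the desired velocity onto~\eqref{eq:cbf}, which gives:
\begin{equation}
\vQP=-\nabla U+\muQP\,\nu,\qquad \muQP=[p-\alpha h]_+.
\label{eq:qp}
\end{equation}
Since $v=0$ is feasible, $\nabla U^\top\vQP\leq-\|\vQP\|^2$.
Hence the kinematic model $\dot q=\vQP$ has no cycles in $S$.

Each $q\in S$ is uniquely $b+h\nu(b)$ with $b\in\partial O$, and $\nu,\tau$ are constant along this ray.
The Hessian $\nabla^2h$ annihilates $\nu$.
Its other eigenvectors are the principal directions at $b$, with eigenvalues $\kappa_i/(1+\kappa_ih)$, where $\kappa_i\geq0$ are the principal curvatures.
Therefore:
\begin{equation}
\nabla p=\nabla^2h\,\tau+\KP\nu.
\label{eq:gradp}
\end{equation}
We call a common level set of $U$ and $h$ a \emph{fiber}.

\subsection{Velocity Tracking}

Consider a Lagrangian robot $D(q)\ddot q+C(q,\dot q)\dot q+G(q)=u$ under the D controller with gravity compensation from~\cite{Molnar2022}:
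\begin{equation}
u=G(q)-k\,(\dot q-v(q)),\qquad k>0.
\label{eq:controller}
\end{equation}
With $M=D/k$, the closed loop is:
\begin{equation}
\mathcal{E}_M[q]:=\tfrac{d}{dt}(M\dot q)-\tfrac12\nabla_q(\dot q^\top M\dot q)=v(q)-\dot q.
\label{eq:loop}
\end{equation}
By a \emph{robot} we mean a symmetric positive definite $M(q)$, $q\in\R^n$, with locally Lipschitz first derivatives.
Let $\Rl$ be the set of robots with $M(q)\preceq I/\lambda$ for all $q$.
These are the robots whose tracking rate, as defined in~\cite{Molnar2022}, is at least $\lambda$.
Their scaled kinetic energy $E=\dot q^\top M\dot q/2$ satisfies:
\begin{equation}
\dot E=v^\top\dot q-\|\dot q\|^2,\qquad 2\lambda E\leq\|\dot q\|^2.
\label{eq:energy}
\end{equation}

\section{TRAPS IN MODEL-FREE CONTROL}
\label{sec:traps}

\begin{definition}
A field $v$ is \emph{$\lambda$-trap-free} if, for every robot in $\Rl$, every solution $q:[0,\infty)\to S$ of~\eqref{eq:loop} satisfies $\dot q(t)\to0$.
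\end{definition}

This is a weak requirement.
It concerns only motions that stay safe, and it does not say where they stop.

\begin{problem}
\textit{Determine the obstacles for which $\vQP$ is $\lambda$-trap-free for some $\lambda$.
When it is not, find the smallest correction that makes it so.}
\end{problem}

\subsection{Trapping Mechanism}

A \emph{loop} is a smooth, oriented, simple closed curve $\Gamma$ in the interior of $S$.
Let $\gamma(s)$ be its arclength parametrization and $f(s)=v(\gamma(s))^\top\gamma'(s)$.
The loop is \emph{driving} if $f>0$ everywhere.

\begin{example}[Pillar]\label{ex:pillar}
Let $O\subset\R^3$ be a vertical cylinder of radius $r$.
Use cylindrical coordinates $(d,\theta,z)$, with the goal at $(a,0,0)$.
Then $h=d-r$, $p=\KP(d-a\cos\theta)$ and:
\[
U=\KP(d^2-2ad\cos\theta+a^2+z^2)/2.
\]
The work of $\vQP$ is $-{\rm d}U+\muQP\,{\rm d}h$, so motion along a fiber is free.
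Behind the pillar, one can change $\muQP$ along a fiber by trading $\theta$ against $z$.
Moving outward where $\muQP$ is large and back inward where it is small thus gains energy, as in a heat engine.
Lemma~\ref{lem:fiber} below turns this into a driving loop, for every goal and all $\alpha,\KP$.
\end{example}

We first show that every driving loop is the motion of some robot.

\begin{lemma}\label{lem:realize}
Let $v$ be locally Lipschitz, $\Gamma$ a loop and $M_0$ a smooth robot.
Suppose that $\Gamma$ is driving, or that $\oint f\,{\rm d}s>0$ and $M_0=mI$ with $m$ large enough.
For every $\varepsilon\in(0,1)$ there is a function $\phi$, with $|\phi|\leq\varepsilon$ and support within distance $\varepsilon$ of $\Gamma$, such that $M=(1+\phi)M_0$ is a robot with a periodic motion along $\Gamma$.
If $v$ is smooth near $\Gamma$, then $\phi$ can be chosen smooth and the periodic orbit locally exponentially stable.
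\end{lemma}

\begin{proof}
\emph{Step 1: a bead on a wire.}
Let $m(s)=\gamma'^\top M_0\gamma'$ and consider:
\begin{equation}
E'(s)=f(s)-\sqrt{2E(s)/m(s)}.
\label{eq:bead}
\end{equation}
This equation has a positive periodic subsolution $E_-$.
For a driving loop, take a small constant.
Otherwise take a positive primitive of $f-\bar f$, where $\bar f>0$ is the mean of $f$; it is a subsolution for large $m$.
A large constant $E_+>\max E_-$ is a supersolution.
The period map sends $[E_-(0),E_+]$ into itself, so~\eqref{eq:bead} has a positive periodic solution $E$.

Let $\dot s=\sqrt{2E/m}$ and $\bar q(t)=\gamma(s(t))$.
The residual $w=\mathcal{E}_{M_0}[\bar q]-v+\dot{\bar q}$ is a Lipschitz function of $s$.
It is normal to $\Gamma$, since $w^\top\dot{\bar q}=\dot s(E'-f+\dot s)=0$.

\emph{Step 2: removing the wire.}
Choose a smooth periodic $M_0$-orthonormal frame $e_1,\dots,e_{n-1}$ that is $M_0$-orthogonal to $\gamma'$.
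Use the coordinates $q=\gamma(s)+\sum_jy_je_j(s)$ near $\Gamma$.
With $c_j=w^\top e_j/E$, define:
\begin{equation}
\phi=\chi\Big(\frac{y}{\rho}\Big)\bigg(\sum_j\int_s^{s+y_j}\!\!c_j(\sigma)\,{\rm d}\sigma-\frac{N^2\|y\|^2}{2E(s)}\bigg),
\label{eq:phi}
\end{equation}
where $\chi$ is a smooth cutoff equal to $1$ near $0$, and $N\geq0$.
This function has Lipschitz first derivatives, and it is smooth if $v$ is.
For each $N$, a small $\rho$ gives the required size and support.
On $\Gamma$ we have $\phi=0$ and $\nabla\phi=w/E$.
Hence:
\[
\mathcal{E}_M[\bar q]=\mathcal{E}_{M_0}[\bar q]-E\nabla\phi=v-\dot{\bar q},
\]
and $\bar q$ solves~\eqref{eq:loop}.

\emph{Step 3: stability.}
Let $v$ be smooth near $\Gamma$, and let $T$ be the period of $\bar q$.
Replace $s$ by the time $\vartheta$ at which $\bar q$ passes $\gamma(s)$.
The variational equation for $x=(\xi,y)$, $\xi=\vartheta-t$, is:
\begin{equation}
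A\ddot x+(\dot A+\Omega+B)\dot x+Qx+N^2(0,y)=0.
\label{eq:var}
\end{equation}
Here $A={\rm diag}(2E,I)$, and $B\succ0$ is the damping in these coordinates.
The skew-symmetric $\Omega$ is the mixed second derivative of the Lagrangian minus its transpose.
The matrices $A,\Omega,B,Q$ are $T$-periodic and independent of $N$ and $\rho$, because the last term of~\eqref{eq:phi} adds exactly $-N^2\|y\|^2/2$ to the quadratic part of the Lagrangian along the orbit.

Since $x\equiv(1,0)$ solves~\eqref{eq:var}, the first column of $Q$ vanishes.
Thus $(\dot\xi,y,\dot y)$ obeys a closed system, whose Floquet multipliers are the nontrivial multipliers of the orbit.
Take $N$ to be a positive multiple of $2\pi/T$ and substitute:
\begin{align*}
Ny&=a_1\cos Nt+a_2\sin Nt,\\
\dot y&=-a_1\sin Nt+a_2\cos Nt.
\end{align*}
Then $\dot a_1=-(\ddot y+N^2y)\sin Nt$ and $\dot a_2=(\ddot y+N^2y)\cos Nt$.
The linear system for $(\dot\xi,a_1,a_2)$ has coefficients bounded uniformly in $N$.
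By the Riemann--Lebesgue lemma, they converge weakly as $N\to\infty$ to those of:
\[
\tfrac{d}{dt}(2E\dot\xi)=-B_{\xi\xi}\dot\xi,\qquad
\dot a_i=-\tfrac12(\Omega+B)_{yy}\,a_i.
\]
By the Arzel\`a--Ascoli theorem, the fundamental matrices converge uniformly on $[0,T]$.
In the limit system $|E\dot\xi|$ and $\|a_i\|$ decay exponentially.
So for large $N$ all nontrivial multipliers lie inside the unit circle, and the orbit is locally exponentially stable.
\end{proof}

Taking $M_0=I/(2\lambda)$ shows that \emph{a field with a driving loop is not $\lambda$-trap-free for any $\lambda$}.
The next two lemmas produce such loops.

\begin{lemma}\label{lem:fiber}
Let $n\geq3$ and $v=-\nabla U+\mu\nu$ with $\mu$ continuous.
Let $h(q_0)>0$ and $\tau(q_0)\neq0$.
If the restriction of $\mu$ to the fiber through $q_0$ is not constant on any neighborhood of $q_0$, then every neighborhood of $q_0$ contains a driving loop.
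\end{lemma}

\begin{proof}
Complete $(U,h)$ to smooth coordinates $(U,h,y)$ on a box around $q_0$ inside the given neighborhood.
There is a smooth $1$-periodic $y(\sigma)$ for which $\mu_0(\sigma)=\mu(U(q_0),h(q_0),y(\sigma))$ is nonconstant.
Let $\bar\mu$ be the mean of $\mu_0$ and $c>0$ its variance.
Starting from $(U(q_0),h(q_0))$, let:
\[
h'=\varepsilon(\mu_0-\bar\mu),\qquad U'=\varepsilon\big(\mu_0(\mu_0-\bar\mu)-c\big).
\]
Both right-hand sides have zero mean, so we obtain a closed $C^1$ curve $q(\sigma)$.
Along it:
\[
v^\top q'=-U'+\mu h'=\varepsilon\big(c+(\mu-\mu_0)(\mu_0-\bar\mu)\big).
\]
This is positive for small $\varepsilon$, since $\mu\to\mu_0$ uniformly.
For $n\geq3$, smooth embeddings of the circle are dense among closed $C^1$ curves, and positivity survives the approximation.
\end{proof}

\begin{lemma}\label{lem:plane}
Let $n=2$ and $\alpha<\KP/2$.
If $O$ is neither a disk nor a half-plane, then $\vQP$ has a driving loop for some goal.
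\end{lemma}

\begin{proof}
Dividing $\vQP$ by $\KP$, we may assume $\KP=1$ and $\alpha<1/2$.
The curvature $\kappa$ of $\partial O$ is nonconstant.
Choose an arclength parametrization $b(s)$ with $\kappa'>0$ on $[-s_0,s_0]$.
Set $\qg=b(0)+\varepsilon\nu(0)$, write $q=b(s)+h\nu(s)$, and call $s=0$ the axis.

Let $\tau_1(s)=b'^\top(b-\qg)$.
Then $\tau_1(0)=0$, and $\tau_1'=1-\kappa\nu^\top(b-\qg)\geq1/2$ for small $s_0$ and $\varepsilon$.
Moreover, $\partial_sU=(1+\kappa h)\tau_1$ and $\partial_sp=\kappa\tau_1$.
Hence $x=U-(h-\varepsilon)^2/2$ vanishes on the axis and increases with $|s|$ to at least $s_0^2/4$.
On the side $\pm s\geq0$ we can therefore write $p=p_\pm(x,h)$, with $\partial_xp_\pm=\kappa/(1+\kappa h)$.
Since $\kappa$ is increasing, for $0<x\leq s_0^2/4$:
\begin{equation}
h-\varepsilon\leq p_-<p_+\leq h-\varepsilon+\kappa(s_0)x.
\label{eq:ppm}
\end{equation}
The work of $\vQP$ is $-{\rm d}x+g_\pm\,{\rm d}h$, where:
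\[
g_\pm(x,h)=[p_\pm-\alpha h]_+-(h-\varepsilon)
\]
is Lipschitz in $x$.
We extend $g_\pm$ to $x<0$ by its value at $x=0$.

Fix $c\in(0,1)$ with $1-c>\alpha/(1-\alpha)$.
Let $x_\pm(h)$ solve ${\rm d}x/{\rm d}h=g_\pm$ with $x_\pm(c\varepsilon)=0$.
By~\eqref{eq:ppm}, as $\varepsilon\to0$ the functions $\varepsilon^{-2}x_\pm(\varepsilon\eta)$ converge from above, locally uniformly in $\eta\geq c$, to:
\[
\int_c^\eta\max\{1-\sigma,-\alpha\sigma\}\,{\rm d}\sigma.
\]
This limit is positive on $(c,1/(1-\alpha)]$ and tends to $-\infty$.
So for small $\varepsilon$, the solutions $x_\pm$ stay below $s_0^2/4$ until they first return to zero, at heights $h_\pm>\varepsilon/(1-\alpha)$.
By~\eqref{eq:ppm}, $g_+\geq g_-$, strictly when $x>0$ and $h>\varepsilon/(1-\alpha)$.
Comparison gives $h_+>h_-$.

The two graphs are orthogonal to $\vQP$, which does not vanish on them.
They form an orbit arc of $J\vQP$, where $J$ is a suitable right-angle rotation.
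This arc meets the axis transversally at the heights $h_-$, $c\varepsilon$ and $h_+$, in this order.
For small $\theta>0$, the orbit of $J\vQP+\theta\vQP$ from the same start makes its second return to the axis above $h_-$.
The work along it is positive everywhere.
Close it by descending the axis, where $\vQP=-\alpha h\nu$ also does positive work.
Smoothing this simple closed curve gives a driving loop.
\end{proof}

\subsection{Main Result}

\begin{theorem}\label{thm:class}
Consider system~\eqref{eq:loop} with the safe velocity~\eqref{eq:qp}.
\begin{itemize}
\item[(i)] If $O$ is a half-space, then for every goal $\vQP$ is $\lambda$-trap-free for all $\lambda>0$.
\item[(ii)] If $O$ is a ball with center $q_{\rm o}$ and radius $r$, then for every goal $\vQP$ is $\lambda$-trap-free when:
\begin{equation}
\lambda>8\KP\big(1+\|\qg-q_{\rm o}\|/r\big),
\label{eq:ball}
\end{equation}
and it is not $\lambda$-trap-free when $\lambda$ is small enough.
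\item[(iii)] Let $O$ be neither, and let $n\geq3$, or $n=2$ and $\alpha<\KP/2$.
Then, for a nonempty open set of goals, $\vQP$ is not $\lambda$-trap-free for any $\lambda$.
If $n\geq3$, then for these goals every $\Rl$ contains a smooth robot with an exponentially stable limit cycle in the interior of $S$.
If $n\geq3$ and $\alpha<\KP$, this holds for almost every goal.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Here $p=\KP(h-h(\qg))$, so $\muQP$ depends on $h$ only.
Thus $\vQP=-\nabla W$ with $W=U-\int_0^h\muQP$.
On $S$ we have $W\geq U-[\KP-\alpha]_+h^2/2$, which tends to infinity with $\|q\|$ because $h\leq\|q-\qg\|+h(\qg)$.
By~\eqref{eq:energy}, $\frac{d}{dt}(W+E)=-\|\dot q\|^2$.
So $q,\dot q,\ddot q$ are bounded and $\dot q$ is square integrable.
Barbalat's lemma gives $\dot q\to0$.

(ii) For a ball, $p-U/(h+r)$ depends on $h$ only.
Hence the field $v^*$ defined in~\eqref{eq:vstar} equals $\vQP$, and sufficiency of~\eqref{eq:ball} is a case of Theorem~\ref{thm:design}(i), proved independently below.
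Just behind the ball the filter is active.
There, by~\eqref{eq:gradp}, the exterior derivative ${\rm d}p\wedge{\rm d}h$ of the work is nonzero wherever $\tau\neq0$.
By Stokes' theorem, some small circle has $\oint f\,{\rm d}s>0$.
Lemma~\ref{lem:realize} gives a robot with a periodic motion, which lies in $\Rl$ for all $\lambda\leq1/(2m)$.

(iii) For $n=2$, use Lemmas~\ref{lem:plane} and~\ref{lem:realize}.
A loop remains driving under small changes of the goal.

Let $n\geq3$.
A connected, complete hypersurface whose points are all umbilic is a sphere or a hyperplane.
So at some $b\in\partial O$ the principal curvatures are not all equal.
For goals outside finitely many proper affine subspaces, $\tau(b)$ is nonzero and is not a principal direction.
Then $\nu$, $\tau$ and $\nabla^2h\,\tau$ are independent along the normal ray at $b$.
By~\eqref{eq:gradp}, so are $\nabla h$, $\nabla U$ and $\nabla p$.

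The filter is active at $b+\eta\nu(b)$ if:
\[
\KP\,\nu(b)^\top(b-\qg)+(\KP-\alpha)\eta>0.
\]
If $\alpha<\KP$, this holds for large $\eta$.
For any $\alpha$, it holds for small $\eta>0$ if $\nu(b)^\top(b-\qg)>0$.
Such goals form a nonempty open set, since $O$ is a closed proper subset of its supporting half-space.
At the active point, $\vQP$ is smooth and $\muQP$ has a nonzero derivative along the fiber.
Lemmas~\ref{lem:fiber} and~\ref{lem:realize} finish the proof.
\end{proof}

\begin{remark}
The cycles are safe and have bounded tracking error, so they do not contradict~\cite{Molnar2022}.
For $n\geq3$, the tuning rule proposed there, lowering $\alpha$, does not remove them.
\end{remark}

\begin{remark}
The trapped robot depends on the gain.
In case (iii), its inertia can be made arbitrarily close in value, but not in derivative, to that of any smooth robot.
The derivative needed is of order $k$.
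Indeed, for a driving loop and $M_0=mI$ with $m\leq1$, equation~\eqref{eq:bead} gives $\min f\leq\dot s\leq\max f$.
Also, $w$ is the normal part of $m\dot s^2\gamma''-v$.
Thus $m\nabla\phi=2w/\dot s^2$ on $\Gamma$, and for small $\rho$ formula~\eqref{eq:phi} gives $\|\partial D/\partial q\|\leq ck$ with $c$ independent of $m$ and $k$.
A gain that excludes cycles must therefore grow at least linearly with the bound on $\partial D/\partial q$, however light the robot is.
In contrast, \eqref{eq:ball} involves no such bound.
\end{remark}

\section{TRAP-FREE SAFE VELOCITIES}
\label{sec:design}

\subsection{Control Method}

Let $O$ be bounded.
Let $1/r$ be its largest principal curvature, and let $R=\max_{b\in O}\|b-\qg\|$.
At a farthest point all curvatures are at least $1/R$, so $R\geq r$.

Lemma~\ref{lem:fiber} suggests a normal correction that depends on $U$ and $h$ only.
For $z\in\R$ and $\eta\geq0$, define:
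\begin{align}
P(z,\eta)&=\max_{h(q')=\eta}\Big\{p(q')-\frac{|U(q')-z|}{\eta+r}\Big\},\label{eq:P}\\
\mu^*(z,\eta)&=[P(z,\eta)-\alpha\eta]_+,\nonumber
\end{align}
and the two fields:
\begin{equation}
v^*=-\nabla U+\mu^*(U,h)\,\nu,\qquad v^\circ=\frac{h}{h+r}\,v^*.
\label{eq:vstar}
\end{equation}
They use the obstacle and the goal, and nothing about the robot.

Writing $q'=b+\eta\nu(b)$ with $b\in\partial O$ shows that $\mu^*$ is locally Lipschitz.
Taking $q'=q$ gives $\mu^*\geq\muQP$, so both fields are safe velocities.
Since $p\leq\|\nabla U\|\leq\KP(R+h)$, we also have:
\begin{gather}
|\mu^*(z_1,\eta)-\mu^*(z_2,\eta)|\leq|z_1-z_2|/(\eta+r),\label{eq:lip}\\
0\leq\mu^*(z,\eta)\leq\KP R+[\KP-\alpha]_+\eta,\label{eq:size}\\
\|v^*\|\leq\Lambda(h+r),\qquad\Lambda=2\KP R/r.\label{eq:speed}
\end{gather}

\subsection{Safety and Convergence}

\begin{theorem}\label{thm:design}
Let $O$ be bounded, $\alpha>0$ arbitrary, and $\lambda>8\KP R/r$.
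For every robot in $\Rl$:
\begin{itemize}
\item[(i)] With $v=v^*$, every solution $q:[0,\infty)\to S$ is bounded and satisfies $\dot q\to0$ and $v^*(q)\to0$.
In particular, $v^*$ is $\lambda$-trap-free.
\item[(ii)] With $v=v^\circ$, every solution with $h(q_0)>0$ and $\|\dot q_0\|\leq\lambda h(q_0)/2$ exists for all $t\geq0$ and satisfies $h(q(t))>0$.
It is bounded, and $\dot q\to0$ and $v^*(q)\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\ell=h+r$ in case (i) and $\ell=h$ in case (ii).
Then $v=\beta v^*$ with $\beta=\ell/(h+r)$, and $\|v\|\leq\Lambda\ell$ by~\eqref{eq:speed}.

\emph{Step 1: an energy bound.}
In the manner of energy-based barriers~\cite{Singletary2022}, let $Z=E-\lambda\ell^2/8$.
When $Z\geq0$, \eqref{eq:energy} gives $\ell\leq2\|\dot q\|/\lambda$, and so:
\[
\dot Z\leq\Big(\Lambda+\frac\lambda4\Big)\ell\|\dot q\|-\|\dot q\|^2\leq-\Big(\frac12-\frac{2\Lambda}{\lambda}\Big)\|\dot q\|^2.
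\]
Since $\lambda>4\Lambda$, the inequality $Z\leq0$ persists while $q\in S$.
In case (i) it is reached in finite time, because $\|\dot q\|\geq\lambda r/2$ while $Z\geq0$.
In case (ii) it holds initially.
There, a first time with $h=0$ would have $\dot q=0$ and $v=0$.
That state is an equilibrium, which cannot be reached in finite time, so $h>0$.

From now on $Z\leq0$ and $\ell>0$.
Multiplying the two upper bounds on $E$ gives:
\begin{equation}
E\leq\ell\|\dot q\|/4.
\label{eq:Esmall}
\end{equation}

\emph{Step 2: a Lyapunov function.}
Let $H=U+E/\beta$.
By~\eqref{eq:energy}:
\[
\dot H=\mu^*(U,h)\dot h-\frac{\|\dot q\|^2}{\beta}-\frac{E}{\beta}\Big(\frac1\ell-\frac1{h+r}\Big)\dot h.
\]
Using~\eqref{eq:lip}, $|\dot h|\leq\|\dot q\|$ and then~\eqref{eq:Esmall}, we get:
\begin{equation}
\dot H-\mu^*(H,h)\dot h\leq\frac{\|\dot q\|}{\beta}\Big(\frac{E}{\ell}-\|\dot q\|\Big)\leq-\frac{3\|\dot q\|^2}{4\beta}.
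\label{eq:H}
\end{equation}
Let $F(z,\eta)$ be the value at height $0$ of the solution of ${\rm d}z/{\rm d}\eta=\mu^*(z,\eta)$ through $(z,\eta)$.
The function $F$ is locally Lipschitz and constant along these solutions.
By~\eqref{eq:lip} and Gr\"onwall's inequality, it increases in $z$ with slope at least $r/(\eta+r)$.
Following such a solution from height $h(t+\Delta)$ to height $h(t)$ shows that $F(H,h)$ at time $t+\Delta$ equals:
\[
F\big(H+\Delta(\dot H-\mu^*(H,h)\dot h)+o(\Delta),\,h\big),
\]
with all terms evaluated at time $t$.
Hence~\eqref{eq:H} gives, for almost all $t$:
\begin{equation}
\tfrac{d}{dt}F(H,h)\leq-\tfrac{3r}{4}\|\dot q\|^2/\ell.
\label{eq:F}
\end{equation}
By~\eqref{eq:size}, $F(H,h)\geq U-\KP Rh-[\KP-\alpha]_+h^2/2$, which tends to infinity with $\|q\|$.
So $q$ is bounded.
Since $Z\leq0$, so are $\dot q$ and $\ddot q$, and the solution exists for all time.
By~\eqref{eq:F}, the functions $\|\dot q\|^2/\ell$, $\|\dot q\|^2/\beta$ and $\|\dot q\|^2$ are integrable.
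Barbalat's lemma gives $\dot q\to0$.

\emph{Step 3: the limit.}
Along this bounded motion, \eqref{eq:loop} reads:
\begin{equation}
\tfrac{d}{dt}(M\dot q)=\beta v^*-\dot q+\mathcal{O}(\|\dot q\|^2).
\label{eq:mom}
\end{equation}
Take the inner product with $v^*$, which is Lipschitz along the motion.
Young's inequality gives, almost everywhere:
\[
\tfrac12\beta\|v^*\|^2\leq\tfrac{d}{dt}\big(v^{*\top}M\dot q\big)+\frac{\|\dot q\|^2}{2\beta}+\mathcal{O}(\|\dot q\|^2).
\]
So $\beta\|v^*\|^2$ is integrable, and by the Cauchy--Schwarz inequality so is $\|v^*\|\|\dot q\|$.
Thus $\|v^*(q(t))\|^2$ has bounded variation and converges.

Suppose the limit is positive.
Then $\beta$ is integrable, which is impossible in case (i).
In case (ii), let $\zeta=h+\nu^\top M\dot q$.
Since $\|M\dot q\|^2\leq2E/\lambda\leq h^2/4$, we have $h/2\leq\zeta\leq3h/2$.
By~\eqref{eq:mom} and~\eqref{eq:cbf}, $\dot\zeta\geq-\alpha\beta h-c\|\dot q\|^2$ for some constant $c$.
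Therefore:
\[
\tfrac{d}{dt}\ln\zeta\geq-2\alpha\beta-2c\|\dot q\|^2/h.
\]
The right-hand side is integrable, so $\zeta$, $h$ and $\beta$ are bounded away from zero.
This contradicts the integrability of $\beta$.
\end{proof}

\begin{remark}
Safety for the whole class $\Rl$ forbids sliding along the boundary, which is why $v^\circ$ is needed.
Suppose $v(b)$ has a nonzero tangential part at some $b\in\partial O$.
Then $\nu^\top M^{-1}v(b)<0$ for some constant $M\succ0$, which can be scaled into any $\Rl$.
Released from rest at $b$, this robot has $\ddot h<0$.
The factor $h/(h+r)$ removes the sliding, and Step~3 shows that the robot still approaches only zeros of $v^*$.
\end{remark}

\begin{remark}
Near the goal, $v^*$ is the desired velocity.
To see this, let $\eta=h(\qg)$.
By Blaschke's rolling theorem, a ball of radius $\eta+r$ inside $\{h\leq\eta\}$ touches each point $q'$ of $\{h=\eta\}$.
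The goal is not interior to this ball, which means $p(q')\leq U(q')/(\eta+r)$.
Hence $P(0,\eta)=0<\alpha\eta$.
\end{remark}

\subsection{Minimality}

\begin{assumption}\label{as:normals}
The obstacle is bounded, and only two points of $\partial O$ have a normal line through $\qg$: the nearest point $b_-$ and the farthest point $b_+$.
\end{assumption}

\begin{theorem}\label{thm:min}
Under Assumption~\ref{as:normals}:
\begin{itemize}
\item[(i)] $\mu^*(U(q),h(q))$ is the maximum of $\muQP$ over the fiber through $q$.
\item[(ii)] The zeros of $v^*$ are $\qg$ and $b_+$.
Each motion in Theorem~\ref{thm:design} converges to one of them.
\item[(iii)] Let $n\geq3$ and $\mu\geq0$.
If $-\nabla U+\mu\nu$ is a safe velocity that is $\lambda$-trap-free for some $\lambda$, then $\mu\geq\mu^*(U,h)$ on $S$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) On $\Sigma=\{h=\eta\}$ the gradient of $U$ is $\tau$, which vanishes only at $b_\pm+\eta\nu(b_\pm)$.
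So every nonconstant gradient line runs from the minimum to the maximum, and its closure meets every fiber in $\Sigma$.
By~\eqref{eq:gradp}, along such a line:
\[
0\leq\frac{{\rm d}p}{{\rm d}U}=\frac{\tau^\top\nabla^2h\,\tau}{\|\tau\|^2}\leq\frac1{\eta+r}.
\]
Moving $q'$ along it to the fiber $U=z$ therefore does not decrease the expression in~\eqref{eq:P}.
So the maximum is attained on that fiber.

(ii) A zero of $v^*$ has $\tau=0$, so its fiber is a single point.
At such points, (i) gives $v^*=\max\{-p,-\alpha h\}\nu$.
This vanishes exactly when $p=0$, which gives $\qg$, or when $h=0$ and $p>0$, which gives $b_+$.
A bounded continuous motion that approaches a finite set converges to one of its points.

(iii) Condition~\eqref{eq:cbf} and $\mu\geq0$ give $\mu\geq\muQP$.
Let $\eta>0$.
The surface $\Sigma$ is a topological sphere of dimension at least two, so it stays connected when its two critical points are removed.
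The normalized gradient flow identifies the remainder with the product of an interval and any regular fiber.
Hence these fibers are connected.
By Lemmas~\ref{lem:realize} and~\ref{lem:fiber}, $\mu$ is locally constant on each of them, and thus constant.
The other fibers are single points.
So $\mu$ is at least the maximum of $\muQP$ over the fiber, which is $\mu^*$ by (i).
Continuity covers $\eta=0$.
\end{proof}

Thus, for $n\geq3$ and under Assumption~\ref{as:normals}, the cost of knowing only $\lambda$ is explicit.
At each point, the filter must push as hard as the QP does anywhere at the same distances from the goal and the obstacle.

\section{APPLICATIONS TO BALLS AND ELLIPSOIDS}
\label{sec:app}

\begin{example}[Ball]
For the obstacle in~\cite[Example~1]{Molnar2022}, Assumption~\ref{as:normals} holds for every goal, and:
\[
v^\circ=\Big(1-\frac{r}{\|q-q_{\rm o}\|}\Big)\vQP.
\]
This field has the same kinematic paths as the original one in the interior of $S$.
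Under~\eqref{eq:ball}, every robot in $\Rl$ that starts from rest there stays safe.
It converges to the goal or to the point behind the ball, where $\vQP$ also vanishes.
For $\KP=0.2\,{\rm s^{-1}}$ and a goal four radii from the center, $\lambda>8\,{\rm s^{-1}}$ suffices for every $\alpha$.
\end{example}

\begin{example}[Ellipsoid]
Let $O\subset\R^3$ be an ellipsoid that is not a ball, and let $\alpha<\KP$.
By Theorem~\ref{thm:class}, for almost every goal and every $\lambda$, $\vQP$ gives some robot in $\Rl$ a stable limit cycle, however small the eccentricity.

Suppose that $h(\qg)$ exceeds every radius of curvature; compare the curvature conditions in~\cite{Paternain2018}.
Then all critical points of $U$ on $\partial O$ other than $b_-$ are nondegenerate maxima.
The Euler characteristic allows only one, so Assumption~\ref{as:normals} holds.
By Theorems~\ref{thm:design} and~\ref{thm:min}, $\mu^*$ is the least nonnegative normal correction that gives a trap-free safe velocity.
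With largest and smallest semi-axes $a$ and $c$, we have $r=c^2/a$, and $\lambda>8\KP Ra/c^2$ suffices.
\end{example}

\section{CONCLUSIONS}
\label{sec:concl}

We asked whether the ratio of gain to inertia is enough to bring a safely moving robot to rest.
For the minimum-norm safe velocity and one smooth convex obstacle, it is enough for every goal only when the obstacle is a ball or a half-space.
We proved this for $n\geq3$, and for $n=2$ when $\alpha<\KP/2$.
For bounded obstacles, a correction that depends only on the distances to the goal and the obstacle restores convergence above an explicit $\lambda$.
A scalar factor then adds exact safety for slow enough starts.

We have not classified planar obstacles for $\alpha\geq\KP/2$, optimized the constant $8$, or shown that convergence to $b_+$ occurs only from a null set.
Multiple obstacles and underactuated robots are also left open.

\end{document}
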